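\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\NonExp}{\textsc{NonExp}_\infty}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\interior}{\operatorname{int}}
\newcommand{\head}[1]{\medskip\noindent\textbf{#1}}

\title{Coordinate Queries and an Additive Decomposition Theorem\\
for Contraction Fixed Points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $f\colon[0,1]^k\to[0,1]^k$ be nonexpansive in the $\ell_\infty$-norm, and suppose that its
coordinates can be evaluated separately. How often must each one be evaluated to find an
$\eps$-fixed point? For two blocks of coordinates, of sizes $b\le a$, the decomposition theorem of
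Chen, Li and Yannakakis evaluates the small block only $O(b\log(1/\eps))$ times, at the price of
$O(ab\log^2(1/\eps))$ evaluations of the large one.

We show that the product is unnecessary. For any constant number of blocks, one deterministic
algorithm evaluates every block $B$ only $O(|B|\log(1/\eps))$ times. For single coordinates, it
evaluates the $i$-th one at most $i^{1+o(1)}\cdot O(\log(1/\eps))$ times, for all $i$ at once and
regardless of $k$. The exponent $1$ is optimal: when $\eps<(4m)^{-2}$, every randomized algorithm
needs $\Omega(m^2\log(1/\eps)/\log(4m))$ evaluations in total on any given set of $m$ coordinates.

The algorithm above takes exponential time between queries. By modifying the recent
polynomial-time algorithm of OpenAI, we also obtain running time
$\operatorname{poly}(k,\log(1/\eps))$ with $O(i^{150}\log(1/\eps))$ evaluations of the $i$-th
coordinate.
\end{abstract}

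\section{Introduction}

A contraction of a complete metric space has exactly one fixed point~\cite{Ban22}. Computing it to
high precision is a basic algorithmic task, and the cube $[0,1]^k$ with the $\ell_\infty$-norm is a
central case, because it captures the stochastic games of Shapley~\cite{Sha53} and
Condon~\cite{Con92}. We work with the more general problem $\NonExp(\eps,k)$: given oracle access to
an $\ell_\infty$-nonexpansive map $f\colon[0,1]^k\to[0,1]^k$, find an \emph{$\eps$-fixed point},
that is, a point $x$ with $\norm{f(x)-x}_\infty\le\eps$. We assume $0<\eps\le1/2$ throughout.

In the usual black-box model a query returns the whole vector $f(x)$. In a stochastic game, however,
each $f_i$ is a separate computation attached to one state. One state may need only a maximum of two
numbers, while another needs the solution of a large matrix game. Updating coordinates at different
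rates is also the premise of asynchronous iteration~\cite{Ber83}. We therefore let a query ask for
one coordinate $f_i(x)$, or for one block of coordinates $f_B(x)$, and we count the queries to each
coordinate or block separately.

\head{Prior work on $\NonExp(\eps,k)$.}
Chen, Li and Yannakakis~\cite{CLY25} solved the problem with $O(k\log(1/\eps))$ whole-vector
queries. Diakonikolas, Guzm\'an and Mart\'inez-Rubio~\cite{DGM26} proved a lower bound of
$\Omega(k\log(1/\eps)/\log k)$ when $\eps\le k^{-1-\Omega(1)}$. The running time was brought down to
subexponential by Feodorov and Haslebacher~\cite{FH26}, to quasipolynomial by Soleymani and
Farina~\cite{SF26}, and to polynomial by OpenAI~\cite{Ope26}; see Fearnley's
exposition~\cite{Fea26}. These bounds all count whole-vector queries, so they charge even the first
coordinate a number of evaluations that grows with $k$.

Our starting point is the decomposition theorem of Chen, Li and Yannakakis~\cite{CLY26}. It nests a
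solver for $a$ coordinates inside a solver for the other $b$ coordinates, and the two query
complexities multiply. Its proof has a feature that the statement does not record: the outer block
is read only once per outer round. With the solver of~\cite{CLY25}, the outer block is therefore
evaluated $O(b\log(1/\eps))$ times, \emph{however large $a$ is}. The inner block pays for this with
$O(ab\log^2(1/\eps))$ evaluations, and each further level of nesting costs another factor of
$\log(1/\eps)$. Is this payment necessary? Can every block, or even every coordinate, have a
dimension-free bound at the same time?

Separate accounting of oracles is well studied in convex optimization~\cite{Lan16,DJL+22} and for
Boolean functions with priced inputs~\cite{CFG+02}. We know of no earlier treatment for
$\NonExp(\eps,k)$.

\head{Our first contribution.}
We prove a decomposition theorem in which the dimensions add.

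\begin{theorem}\label{thm:additive}
Let $B_1,\dots,B_J$ be a partition of $[k]$ into nonempty blocks, and let
$d_j=|B_1|+\dots+|B_j|$. There is a deterministic algorithm for $\NonExp(\eps,k)$ that, for every
$j$, makes $O(7^jd_j\log(1/\eps))$ queries to $f_{B_j}$. The implied constant is absolute.
\end{theorem}

If $J$ is constant and the blocks are sorted by increasing size, then block $B_j$ is evaluated
$O(|B_j|\log(1/\eps))$ times. This is the bound that~\cite{CLY25} would give if the other blocks did
not exist. For two blocks of sizes $b\le a$ the comparison is as follows.
\begin{center}
\begin{tabular}{lll}
 & small block & large block\\\hline
whole-vector queries~\cite{CLY25} & $O(a\log(1/\eps))$ & $O(a\log(1/\eps))$\\
decomposition~\cite{CLY26} & $O(b\log(1/\eps))$ & $O(ab\log^2(1/\eps))$\\
Theorem~\ref{thm:additive} & $O(b\log(1/\eps))$ & $O(a\log(1/\eps))$
\end{tabular}
\end{center}
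Unlike the theorem of~\cite{CLY26}, ours does not combine arbitrary solvers. It describes one
particular algorithm, which takes time $(1/\eps)^{O(k)}$. Blocks of rapidly growing size give a
bound for single coordinates.

\begin{corollary}\label{cor:coordinates}
There is a deterministic algorithm for $\NonExp(\eps,k)$ that, for every $i\in[k]$, evaluates $f_i$
at most $O\big(i\cdot2^{5\sqrt{\log i}}\cdot\log(1/\eps)\big)$ times. The implied constant is
absolute.
\end{corollary}

\head{Our second contribution.}
One might hope to evaluate every coordinate only $O(\log(1/\eps))$ times, as in dimension one. This
is impossible, and the nearly linear growth in $i$ cannot be avoided.

\begin{theorem}\label{thm:lower}
Let $I\subseteq[k]$ have size $m\ge1$, and let $\eps<(4m)^{-2}$. Suppose that a randomized algorithm
solves $\NonExp(\eps,k)$ with probability at least $2/3$ and always makes at most $N$
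single-coordinate queries to coordinates in $I$. Then
\[
N\ \ge\ \frac{m^2\log(1/\eps)}{180\log(4m)},
\]
even if queries to the other coordinates are free.
\end{theorem}

For $I=[k]$, this says that the $O(k^2\log(1/\eps))$ coordinate evaluations of~\cite{CLY25} are
optimal up to a factor $O(\log(4k))$, under any adaptive schedule. It is a factor $k$ above what the
bound of~\cite{DGM26} gives for coordinate queries, and it implies that bound when
$\eps<(4k)^{-2}$. Together, our two results determine the cost of the problem under arbitrary
prices, up to a factor $k^{o(1)}$.

\begin{corollary}\label{cor:prices}
Suppose that an evaluation of $f_i$ costs $c_i$, where $c_1\ge\dots\ge c_k>0$, and let
$\eps<(4k)^{-2}$. Put $C=\log(1/\eps)\sum_i i\,c_i$. The optimal worst-case cost of
$\NonExp(\eps,k)$, deterministic or randomized, lies between $\Omega(C/\log^2(4k))$ and
$O(2^{5\sqrt{\log k}}\,C)$.
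\end{corollary}

We do not know whether the factor $2^{5\sqrt{\log i}}$ in Corollary~\ref{cor:coordinates} can be
removed.

\head{Our third contribution.}
Bounds that are independent of $k$ and linear in $\log(1/\eps)$ can also be achieved in polynomial
time, with a much larger exponent that we have not optimized.

\begin{theorem}\label{thm:poly}
There is a deterministic algorithm for $\NonExp(\eps,k)$ that runs in time
$\operatorname{poly}(k,\log(1/\eps))$ and, for every $i\in[k]$, evaluates $f_i$ at most
$O(i^{150}\log(1/\eps))$ times. The implied constant is absolute.
\end{theorem}

\head{Sources of the techniques.}
Nesting blocks of coordinates comes from~\cite{CLY26}, and querying a balanced point comes
from~\cite{CLY25}. Multiplicative weights~\cite{LW94} are a standard way to make median-based search
tolerate wrong answers~\cite{EKS16}. For our problem, \cite{Ope26,Fea26} already use weights on
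guesses of the fixed point, minimize a weighted sum of thresholded distances, and return a
coordinatewise median. The new step in Theorem~\ref{thm:additive} is to keep one persistent set of
weights for each prefix of the blocks, with the error on the earlier blocks as the threshold. This
lets us amortize the inner work over all outer rounds. The proof of Theorem~\ref{thm:lower} uses a
hidden chain, in the tradition of~\cite{Nem94}. The algorithm of Theorem~\ref{thm:poly} is a
modification of the one in~\cite{Ope26,Fea26}, and Section~\ref{sec:poly} says which parts are
theirs.

\section{Preliminaries}\label{sec:prelim}

We write $\norm{\cdot}$ for the $\ell_\infty$-norm, $\log$ for the base-two logarithm, and $[m]$ for
$\{1,\dots,m\}$.

\begin{definition}[Block and coordinate queries]
A query to a block $B\subseteq[k]$ specifies a point $x\in[0,1]^k$ and receives
$f_B(x)=(f_i(x))_{i\in B}$. A coordinate query is a query to a block of size one.
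\end{definition}

Our algorithms use a value $f_i(x)$ only to compare it with a rational number of
$O(\log(1/\eps))$ bits. In time bounds, a coordinate query and this comparison count as one step.

The \emph{median} of $m$ numbers is the $\lceil m/2\rceil$-th smallest, and medians of vectors are
taken coordinatewise. We use the following fact several times.
\begin{itemize}
\item[(M)] If the median of $m$ numbers lies outside an interval, then at least $m/2$ of the
numbers lie outside it on the same side. Hence, if the median of $m$ vectors lies outside an
$\ell_\infty$-ball, then at least $m/2$ of the vectors do.
\end{itemize}

Both of our algorithms work on a grid and, as in~\cite{CLY25}, with a slightly discounted map. Set
\[
M=\lceil2/\eps\rceil,\qquad \Delta=3M,\qquad n=6M^2,\qquad G=\{0,1,\dots,n\},\qquad
L=\lceil\log(n+1)\rceil,
\]
so that $L=O(\log(1/\eps))$. The map $g(x)=(1-1/M)\,n\,f(x/n)$ is a $(1-1/M)$-contraction of
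$[0,n]^k$, and a query to $g_i$ is one query to $f_i$. Let $x^*$ be the fixed point of $g$. Fix a
point $z\in G^k$ with even coordinates and $\norm{z-x^*}\le1$. The algorithms do not know $z$.

Let $U=[k]\times\{\pm1\}$. For $u=(i,\sigma)\in U$, the \emph{score} of $u$ at $x$ is
$s_u(x)=\sigma(z_i-x_i)$. Thus $\norm{x-z}=\max_us_u(x)$.

Given $x,y\in G^k$, a \emph{step from $x$ in coordinate $i$, guided by $y$}, replaces $x_i$ by
\[
x_i^+=x_i+\sgn\big(g_i(y)-x_i\big),\qquad\text{where }\sgn(0)=0.
\]
It costs one query to $f_i$. Since $g_i(y)\in[0,n]$, we have $x_i^+\in G$.

\begin{lemma}\label{lem:step}
Let $y\in G^k$, and let $e$ be an integer with $e\ge\Delta$ and $e\ge\norm{y-z}$.
\begin{enumerate}
\item A step in coordinate $i$ guided by $y$ satisfies $s_u(x^+)\le\max(s_u(x),e)-1$ for both
$u=(i,\pm1)$.
\item If $\norm{y-z}\le\Delta$, then $y/n$ is an $\eps$-fixed point of $f$.
\end{enumerate}
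\end{lemma}

\begin{proof}
We have
\[
\norm{g(y)-z}\le(1-1/M)\norm{y-x^*}+1\le(1-1/M)(e+1)+1\le e-1,
\]
because $e\ge3M$. So $g_i(y)$ lies in the half-line $H=\{\xi:\sigma(z_i-\xi)\le e-1\}$, whose
endpoint is an integer. If $x_i\in H$, then $x_i^+\in H$. If $x_i\notin H$, then the step moves
towards $H$ and lowers the score by one. This proves the first item.

For the second item take $e=\Delta$. Then $\norm{g(y)-y}\le2\Delta$, and so
$\norm{f(y/n)-y/n}\le1/M+2\Delta/n=2/M\le\eps$.
\end{proof}

\section{The Additive Decomposition Theorem}\label{sec:additive}

We first give the intuition for two blocks. Suppose that the outer block is set to $q$, at distance
$R$ from its value in $z$. By Lemma~\ref{lem:step}, a query gives useful information about the outer
block as soon as the inner block is also within distance $R$ of $z$. So the inner problem need not
be solved to full precision. The obstacle is that $R$ is unknown and cannot be tested.

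We handle this by letting each inner candidate include a guess for the outer block, so that it knows
its own value of $R$. The inner solver runs for a short, fixed number of rounds and returns the
median of its points. If this median is too far from $z$, then so were half of the points, and the
weight of the true candidate has grown exponentially in the number of rounds. The weights are never
reset, so this can happen in only a small fraction of the calls. The outer solver treats those calls
as wrong answers, which it can tolerate.

\begin{proof}[Proof of Theorem~\ref{thm:additive}]
Number the coordinates so that $B_1\cup\dots\cup B_j=[d_j]$, and put $d_0=0$. Let $N_0=1$, and for
$j\in[J]$ let $N_j$ be the least power of two that is at least $4\cdot7^jd_jL$. Then
$m_j=N_j/N_{j-1}$ is a positive integer. For each $j\in[J]$ the algorithm keeps a global weight
function $W_j\colon G^{d_j}\to\mathbb R_{>0}$, initially equal to $1$.

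\head{Algorithm 1.}
The procedure $\textsc{Solve}(j,q)$ receives $q\in G^{d_{j-1}}$ and returns values in $G$ for the
remaining $k-d_{j-1}$ coordinates. If $j=J+1$, it returns the empty vector. Otherwise, define
\[
\phi_w(x)=\max\big(\Delta,\norm{(q,x)-w}\big)\qquad\text{for }w\in G^{d_j}\text{ and }x\in G^{B_j}.
\]
The procedure performs the following \emph{round} $m_j$ times.
\begin{enumerate}
\item Choose $x\in G^{B_j}$ minimizing $\sum_wW_j(w)\phi_w(x)$.
\item Let $y=\textsc{Solve}(j+1,(q,x))$, and record the vector $(x,y)$.
\item Query $f_{B_j}$ once, and obtain $x^+$ from $x$ by a step in every coordinate of $B_j$,
guided by $(q,x,y)$.
\item Multiply each $W_j(w)$ by $1+\frac12\big(\phi_w(x)-\phi_w(x^+)\big)$.
\end{enumerate}
It returns the median of its $m_j$ recorded vectors. The algorithm runs $\textsc{Solve}(1,\cdot)$ on
the empty vector and divides the result by $n$.

\head{Correctness.}
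We have $\phi_w(x)-\phi_w(x^+)\in\{-1,0,1\}$, so the weights stay positive. The recursive call does
not change $W_j$, and $x$ is a minimizer. Hence step 4 does not increase the total weight, and at
all times
\begin{equation}\label{eq:total}
\sum_wW_j(w)\le(n+1)^{d_j}\le2^{d_jL}.
\end{equation}

For $q\in G^{d}$, define the \emph{radius} $R(q)=\max(\Delta,\norm{q-z_{[d]}})$, which is $\Delta$
when $q$ is empty. A call $\textsc{Solve}(j,q)$ \emph{fails} if its output is at distance more than
$R(q)$ from the corresponding coordinates of $z$. Calls at level $J+1$ never fail. By
Lemma~\ref{lem:step}, it suffices to prove that the call at level $1$ does not fail.

A round of $\textsc{Solve}(j,q)$ is of one of three kinds.
\begin{itemize}
\item It is \emph{spoiled} if its recursive call fails.
\item It is \emph{informative} if it is not spoiled and $R(q,x)>R(q)$.
\item It is \emph{good} if it is not spoiled and $R(q,x)=R(q)$.
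\end{itemize}

\begin{lemma}\label{lem:rounds}
The weight $W_j(z_{[d_j]})$ is multiplied by at least $1/2$ in a spoiled round, by $3/2$ in an
informative round, and by at least $1$ in a good round. In a good round, the recorded vector is
within $R(q)$ of the corresponding coordinates of $z$.
\end{lemma}

\begin{proof}
The claim about spoiled rounds is immediate. For $w=z_{[d_j]}$ we have $\phi_w(x)=R(q,x)$; call this
integer $e$. If the round is not spoiled, then $\norm{(q,x,y)-z}\le e$. In a good round $e=R(q)$,
which gives the last claim. Lemma~\ref{lem:step} gives $\norm{x^+-z_{B_j}}\le e-1$, and therefore
$\phi_w(x^+)\le\max(R(q),e-1)$. This maximum is $e-1$ in an informative round and $e$ in a good
round.
\end{proof}

There are $N_{j-1}$ calls and $N_j$ rounds at level $j$ in the whole execution. Let $K_j$ be the
number of these calls that fail, and let $\beta_j=K_j/N_{j-1}$.

\begin{lemma}\label{lem:recurrence}
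For every $j\in[J]$, we have $\beta_j\le4d_jL/N_j+6\beta_{j+1}$.
\end{lemma}

\begin{proof}
Exactly $K_{j+1}$ rounds at level $j$ are spoiled. Let $A_j$ be the number of informative rounds at
that level. Lemma~\ref{lem:rounds} and~\eqref{eq:total} give
$(3/2)^{A_j}2^{-K_{j+1}}\le2^{d_jL}$. Since $(3/2)^2>2$, it follows that
$A_j\le2(d_jL+K_{j+1})$.

By (M) and Lemma~\ref{lem:rounds}, a failing call has at least $m_j/2$ rounds that are not good.
Therefore
\[
K_jm_j/2\ \le\ A_j+K_{j+1}\ \le\ 2d_jL+3K_{j+1}.
\]
Now substitute $K_jm_j=\beta_jN_j$ and $K_{j+1}=\beta_{j+1}N_j$.
\end{proof}

Since $\beta_{J+1}=0$ and $4d_jL/N_j\le7^{-j}$, we obtain
\[
K_1=\beta_1\le\sum_{j=1}^J\frac{6^{j-1}}{7^j}<1.
\]
So the call at level $1$ does not fail.

\head{Query complexity.}
Block $B_j$ is queried once in each round at level $j$, and nowhere else. The number of these
queries is $N_j<8\cdot7^jd_jL$.
\end{proof}

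\begin{proof}[Proof of Corollary~\ref{cor:coordinates}]
Use consecutive blocks with $d_j=\min(k,2^{j^2})$. If $i\in B_j$, then $i\ge2^{(j-1)^2}$. Hence
$j\le1+\sqrt{\log i}$ and $d_j\le2^{2j-1}i$. So $f_i$ is evaluated at most
$4\cdot28^j\,iL\le112\cdot2^{5\sqrt{\log i}}\,iL$ times.
\end{proof}

\section{The Lower Bound}\label{sec:lower}

We prove Theorem~\ref{thm:lower} using maps whose coordinates outside $I$ are constantly $1/2$, and
whose coordinates in $I$ depend only on $x_I$. Queries outside $I$ then reveal nothing, so we may
assume that $k=m$ and $I=[m]$.

The hard map hides a chain of signed coordinates. A link of the chain affects an answer only if the
query asks for that link's coordinate and the query point has the right signs on all earlier links.
Finding the next link thus takes about $m$ queries. When half of the coordinates have been used, the
chain continues at a smaller scale, where all coordinates are available again.

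\subsection{The hard maps}

Let $\ell=\lceil m/2\rceil$ and $\lambda_s=(4m)^{-s}$. Let $S$ be the largest integer with
$\lambda_S>\eps$; by assumption $S\ge2$. For $t\in[\ell]$ put $a_t=\ell+1-t$.

Independently for each \emph{stage} $s\in[S]$, choose a uniformly random sequence
$i_{s,1},\dots,i_{s,\ell}$ of distinct coordinates, and independent uniform signs
$\sigma_{s,1},\dots,\sigma_{s,\ell}$. With $\mathbf e_i$ denoting the $i$-th unit vector, define
\[
c^0=(1/2,\dots,1/2),\qquad
c^s=c^{s-1}+\sum_{t}\sigma_{s,t}\,a_t\lambda_s\,\mathbf e_{i_{s,t}},\qquad
Q_s=\{x\in\mathbb R^m:\norm{x-c^s}\le\lambda_s\}.
\]
Then $[0,1]^m\subseteq\interior Q_0$. Also $Q_s\subseteq\interior Q_{s-1}$, because
$(\ell+1)\lambda_s<\lambda_{s-1}$. Let
\begin{align*}
\kappa_{s,t}(x)&=\sigma_{s,t}\,(x-c^{s-1})_{i_{s,t}},\qquad\qquad
\psi_s(x)=\lambda_{s-1}-\norm{x-c^{s-1}},\\
b_{s,t}(x)&=\max\Big(0,\ \min\big(a_t\lambda_s,\ \psi_s(x),\
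\kappa_{s,1}(x),\dots,\kappa_{s,t-1}(x)\big)\Big),\\
f(x)&=c^0+\sum_{s,t}\sigma_{s,t}\,b_{s,t}(x)\,\mathbf e_{i_{s,t}}.
\end{align*}
We call the pairs $(s,t)$ \emph{links} and order them lexicographically. A point $x$ \emph{passes}
the link $(s,t)$ if $\kappa_{s,t}(x)>0$.

\begin{lemma}\label{lem:hard}
The map $f$ has the following properties.
\begin{enumerate}
\item It is a nonexpansive map from $[0,1]^m$ to itself.
\item If $b_{s,t}(x)>0$, then $x$ passes every link before $(s,t)$.
\item Every $\eps$-fixed point of $f$ passes every link.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $x\in Q_s$ with $s\ge1$. Then $\kappa_{s,t'}(x)\ge(a_{t'}-1)\lambda_s\ge a_t\lambda_s$ for
$t'<t$, and $\psi_s(x)\ge(4m-\ell-1)\lambda_s\ge\ell\lambda_s$. So $b_{s,t}=a_t\lambda_s$ on $Q_s$.
On the other hand, $b_{s,t}=0$ outside $\interior Q_{s-1}$. Consequently $f=c^S$ on $Q_S$, and
\begin{equation}\label{eq:shell}
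f(x)=c^{s-1}+\sum_t\sigma_{s,t}\,b_{s,t}(x)\,\mathbf e_{i_{s,t}}
\qquad\text{for }x\in Q_{s-1}\setminus\interior Q_s.
\end{equation}
We also note that a point of $\interior Q_s$ passes every link of stages $1,\dots,s$. Indeed, for
$s'\le s$ it lies in $\interior Q_{s'}$, where $\kappa_{s',t}>(a_t-1)\lambda_{s'}\ge0$.

\head{First item.}
Each coordinate of $f$ is within $\ell\sum_{s\ge1}\lambda_s\le1/3$ of $1/2$. The functions $b_{s,t}$
are $1$-Lipschitz, and the coordinates used in one stage are distinct. By~\eqref{eq:shell}, $f$ is
therefore nonexpansive on each shell $Q_{s-1}\setminus\interior Q_s$, and it is constant on $Q_S$.
Any segment in the cube splits into finitely many closed subsegments, each contained in one of these
sets. Adding the bounds along the segment shows that $f$ is nonexpansive.

\head{Second item.}
If $b_{s,t}(x)>0$, then $\kappa_{s,t'}(x)>0$ for all $t'<t$. Moreover $\psi_s(x)>0$, so
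$x\in\interior Q_{s-1}$ and $x$ passes the links of the earlier stages.

\head{Third item.}
It suffices to show that an $\eps$-fixed point $x$ lies in $\interior Q_S$. Otherwise, let $s\ge1$
be least with $x\notin\interior Q_s$, so that~\eqref{eq:shell} applies. Then
$\norm{x-c^{s-1}}\le\ell\lambda_s+\eps$. Since $\eps<\lambda_s$, this gives
$\psi_s(x)\ge\ell\lambda_s$. Also $\kappa_{s,t}(x)\ge b_{s,t}(x)-\eps$ for every $t$. By induction on
$t$ we get $b_{s,t}(x)=a_t\lambda_s$, because each $t'<t$ has
$\kappa_{s,t'}(x)\ge a_{t'}\lambda_s-\eps\ge a_t\lambda_s$. Hence $f(x)=c^s$ and
$\norm{x-c^s}\le\eps<\lambda_s$, a contradiction.
\end{proof}

\subsection{Following the chain}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By averaging, some deterministic algorithm with $N$ queries succeeds with probability at least $2/3$
on the random map above. We may assume that it makes exactly $N$ queries.

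Renumber the links as $1,\dots,T$, where $T=S\ell$, and write $\omega_\tau=(i_\tau,\sigma_\tau)$.
Given $\omega_1,\dots,\omega_{\tau-1}$, the coordinate $i_\tau$ is uniform on a set of size at least
$m/2$, and $\sigma_\tau$ is an independent uniform sign. So, under this conditioning, a fixed
coordinate equals $i_\tau$ with probability at most $2/m$, and a fixed point $x\in[0,1]^m$ passes
link $\tau$ with probability at most $1/2$. Let $f^{(\tau)}$ be the map obtained by keeping only the
first $\tau$ terms of the sum that defines $f$. It depends only on $\omega_1,\dots,\omega_\tau$.

The \emph{reach} of a query $(i,x)$ is the largest $\tau$ such that $i_\tau=i$ and $x$ passes all
links before $\tau$. It is $0$ if there is no such $\tau$. By Lemma~\ref{lem:hard}, a query of reach
at most $\tau$ has the answer $f_i^{(\tau)}(x)$. A query is a \emph{record} if its reach is positive
and exceeds the reach of every earlier query. The \emph{pattern} of an execution consists of the
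positions $n_1<\dots<n_h$ of its records and their reaches $\tau_1<\dots<\tau_h$. Put $\tau_0=0$.

Fix a pattern. Consider the simulated execution in which the query at position $\nu$ is answered
using $f^{(\tau_l)}$, where $l$ is the number of positions among $n_1,\dots,n_h$ that are at most
$\nu$. If the real execution has this pattern, then it coincides with the simulated one.

In the simulation, the query $(i,x)$ at position $n_l$ is determined by
$\omega_1,\dots,\omega_{\tau_{l-1}}$. Let $\mathcal E_l$ be the event that $x$ passes the links
$\tau_{l-1}+1,\dots,\tau_l-1$ and that $i_{\tau_l}=i$. This event is determined by
$\omega_1,\dots,\omega_{\tau_l}$, and
\[
\Pr[\mathcal E_l\mid\omega_1,\dots,\omega_{\tau_{l-1}}]\le\frac4m\cdot2^{-(\tau_l-\tau_{l-1})}.
\]
Likewise, the simulated output is determined by $\omega_1,\dots,\omega_{\tau_h}$, and it passes the
remaining links with conditional probability at most $2^{-(T-\tau_h)}$.

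A successful execution with this pattern requires all of these events, by Lemma~\ref{lem:hard}. Its
probability is therefore at most $(4/m)^h2^{-T}$. Summing over all patterns gives
\[
\frac23\le2^{-T}\sum_{h\ge0}\binom Th\binom Nh\Big(\frac4m\Big)^h
\le2^{-T}\Big(1+\frac13\Big)^T\Big(1+\frac{12}m\Big)^N
\le\Big(\frac23\Big)^T\exp(12N/m).
\]
Hence $N\ge m(T-1)/30$. As $T\ge2$, we have $T-1\ge T/2\ge Sm/4$. Finally,
$S\ge\frac23(S+1)\ge\frac23\log(1/\eps)/\log(4m)$, and the theorem follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:prices}]
The upper bound follows from Corollary~\ref{cor:coordinates}. An algorithm of worst-case cost $C'$
makes at most $C'/c_m$ queries to the coordinates in $[m]$. By Theorem~\ref{thm:lower},
$C'\ge c_mm^2\log(1/\eps)/(180\log(4k))$ for every $m\in[k]$. It remains to note that
$\sum_ii\,c_i\le(1+\ln k)\max_mm^2c_m$.
\end{proof}

\section{A Polynomial-Time Algorithm}\label{sec:poly}

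Algorithm 1 is slow because its candidates guess many coordinates at once. The algorithm
of~\cite{Ope26}, as presented in~\cite{Fea26}, uses experts that guess only a constant number of
coordinates, and it compensates with a recursion of depth $O(\log k)$. We take from it the experts
and their threshold rules, the sharing of weight with the recursive call, and the analysis by pivots
and boosted distributions.

Our change is the following. That analysis starts from the uniform distribution on signed
coordinates, and shows that at the bottom of the recursion the median of the points on the stack is
accurate. We start instead from a distribution that gives coordinate $i$ mass about $1/i^2$. The
median is then accurate in coordinate $i$ already at depth $O(\log i)$. At that depth we
\emph{freeze} the coordinate, and no deeper call moves it or queries it. Since this changes the
algorithm, we give the whole proof.

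\subsection{The algorithm}

Let $D_i$ be the least integer with $(5/4)^{D_i}>4i^2$, and let $D=D_k$. Set $c=2^{-12}$,
$r=2^{24}$ and $r_0=C_0L$, where $C_0$ is a sufficiently large absolute integer constant.

A \emph{guess} is a triple $\alpha=(i,\sigma,a)$ with $(i,\sigma)\in U$ and $a\in G$ even. Its score
is $s_\alpha(x)=\sigma(a-x_i)$. It is \emph{correct} if $a=z_i$, and we identify the correct guesses
with the elements of $U$. A \emph{rule} is either the symbol $*$ or a pair $(l,\alpha)$ with
$l\in[D]$. An \emph{expert} is a tuple $E=(\alpha_1,\dots,\alpha_4,\rho)$ of four guesses and a rule.

Put $w(\alpha)=1/(i^2n)$ for $\alpha=(i,\sigma,a)$, and put $w(*)=1$ and
$w(l,\alpha)=2^{-l}w(\alpha)$. The initial weight of an expert is
$W_0(E)=w(\alpha_1)\cdots w(\alpha_4)\,w(\rho)$. The total initial weight is $O(1)$.

A call of \emph{depth} $j\in\{0,\dots,D\}$ receives a \emph{stack} $x^1,\dots,x^j\in G^k$ and a
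positive weight function $W$ on the experts. In this call, coordinate $i$ is \emph{frozen} if
$D_i\le j$, and its \emph{frozen value} is the median of $x^1_i,\dots,x^{D_i}_i$. The rules have
\emph{thresholds}
\[
\tau(*)=\Delta,\qquad
\tau(l,\alpha)=\begin{cases}\max(\Delta,s_\alpha(x^l))&\text{if }l\le j,\\ n&\text{if }l>j,\end{cases}
\]
and we define $\phi_E(x)=\max\big(\tau(\rho),s_{\alpha_1}(x),\dots,s_{\alpha_4}(x)\big)$. If $l>j$,
then $\phi_E$ is constant on $G^k$.

\head{Algorithm 2.}
A call of depth $D$ returns the vector of frozen values, together with $W$. A call of smaller depth
performs the following round $r$ times, or $r_0$ times if its depth is $0$.
\begin{enumerate}
\item Among the points of $G^k$ whose frozen coordinates have their frozen values, choose $x$
minimizing $\Phi(x)=\sum_EW(E)\phi_E(x)$.
\item Make a recursive call with stack $x^1,\dots,x^j,x$ and weights $W$. Let it return $(y,W')$.
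\item Obtain $x^+$ from $x$ by a step guided by $y$ in every coordinate that is not frozen.
\item With $\pi_E=\phi_E(x)-\phi_E(x^+)\in\{-1,0,1\}$, set
\[
W(E)\leftarrow(1-c)\big(1+\pi_E/16\big)W(E)+c\,W'(E).
\]
\end{enumerate}
The call returns the median of its points $y$, together with its final weights. The algorithm makes
one call of depth $0$ with weights $W_0$, and divides the returned point by $n$.

Since $x$ is a minimizer, $\sum_EW(E)\pi_E\le0$. By induction from depth $D$, no call increases the
total weight.

\subsection{Correctness}

Let $p_0$ be the probability distribution on $U$ with $p_0(i,\sigma)$ proportional to
$1/(i(i+1))$. Then $p_0(i,\sigma)\ge1/(4i^2)$. The following objects appear only in the analysis.

\begin{definition}
Consider a call of depth $j$. Let $\rho$ be $*$ or a rule $(l,u)$ with $l\le j$ and $u\in U$, let
$t=\tau(\rho)$, and let $p$ be a probability distribution on $U$. The pair $(\rho,p)$ is
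\emph{admissible} for the call if
\begin{itemize}
\item[(A1)] $p(u)\ge p_0(u)\,(5/8)^j\,4^{|\{l\in[j]\,:\,s_u(x^l)>t\}|}$ for every $u\in U$, and
\item[(A2)] the frozen value of every frozen coordinate $i$ is within $t$ of $z_i$.
\end{itemize}
\end{definition}

\begin{lemma}\label{lem:descent}
Let $(\rho,p)$ be admissible for a call of depth $j<D$, and let $x$ be the point chosen in one of
its rounds. Let $\rho'$ be $\rho$ or a rule $(j+1,u)$ with $u\in U$, and let $t'$ be its threshold in
the recursive call of that round. Suppose that $t'\ge t$ and that the set
$V=\{v\in U:s_v(x)>t'\}$ has $p(V)\le1/5$. Then $(\rho',p')$ is admissible for the recursive call,
for some $p'\le4p$.
\end{lemma}

\begin{proof}
Multiply $p$ by $4$ on $V$ and normalize to get $p'$. The normalizing constant lies in $[1,8/5]$. So
$p'\le4p$, and (A1) holds for the recursive call because $t'\ge t$.

Coordinates that were already frozen satisfy (A2), again because $t'\ge t$. Suppose that $D_i=j+1$
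and that the frozen value of $i$ is not within $t'$ of $z_i$. By (M), one of the two elements
$v=(i,\pm1)$ has score greater than $t'$ at no fewer than $D_i/2$ points of the new stack. Then (A1)
gives $p'(v)\ge p_0(v)(5/4)^{D_i}>1$, which is impossible.
\end{proof}

Write $p^{[l]}$ for the distribution of the rule $(l,u)$ when $u\sim p$. To an admissible pair at
depth $j$ we attach the following measure on the experts, whose total mass is at most $2$:
\[
\mu=p^{\otimes4}\otimes\Big(\delta_\rho+\sum_{l=j+1}^D2^{-(l-j)}\,p^{[l]}\Big).
\]

\begin{lemma}\label{lem:gain}
Let $(\rho,p)$ be admissible for a call, and suppose that the call returns a point at distance more
than $t=\tau(\rho)$ from $z$. Then the call has depth less than $D$. If it has $r'$ rounds, receives
weights $W_{\rm in}$ and returns weights $W_{\rm out}$, then
\[
\int\ln(W_{\rm out}/W_{\rm in})\,d\mu\ \ge\ 2^{-10}r'.
\]
\end{lemma}

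\begin{proof}
We use downward induction on the depth $j$. At depth $D$ every coordinate is frozen, so by (A2) the
returned point is within $t$ of $z$.

Let $j<D$, and consider one round. Let $\Gamma$ be the $\mu$-integral of the logarithm of the factor
by which this round multiplies the weights. Put $Y=W'/W$, where $W$ is the weight function at the
start of the round. Since $0<(1-c)(1+\pi_E/16)\le2$ and $2\ln(1-c)\ge-2^{-10}$, we have
\[
\Gamma\ge-2^{-10}+\Gamma_1+\Gamma_2,\qquad
\Gamma_1=\int\ln(1+\pi_E/16)\,d\mu,\qquad
\Gamma_2=\int\ln(1+cY/2)\,d\mu\ge0.
\]
Experts whose rule has $l>j$ have $\pi_E=0$. So $\Gamma_1$ is an expectation over experts with rule
$\rho$ and four correct guesses drawn from $p$. We will use
$\ln(1+\pi_E/16)\ge\pi_E/16-2^{-8}$, which in particular gives $\Gamma_1\ge-1/8$. Let
$e=\norm{y-z}$. There are three cases.

\head{Case 1: $e\le t$.}
Apply Lemma~\ref{lem:step} with the integer $t$. Frozen coordinates do not move, so
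$s_u(x^+)\le\max(s_u(x),t)$ for all $u\in U$. Every expert counted in $\Gamma_1$ therefore has
$\pi_E\ge0$. Thus $\Gamma\ge-2^{-10}$.

\head{Case 2: $e>t$ and $p\{u:s_u(x)\ge e\}\ge3/16$.}
If $u$ belongs to a frozen coordinate, then $s_u(x^+)\le t\le e-1$ by (A2). For every other $u$,
Lemma~\ref{lem:step} gives $s_u(x^+)\le\max(s_u(x),e)-1$. Hence an expert counted in $\Gamma_1$ has
$\pi_E=1$ whenever one of its four guesses has score at least $e$ at $x$. This has probability at
least $1-(13/16)^4>9/16$, so the mean of $\pi_E$ is at least $1/8$. Thus $\Gamma_1\ge2^{-8}$ and
$\Gamma\ge3\cdot2^{-10}$.

\head{Case 3: $e>t$ and $p\{u:s_u(x)\ge e\}<3/16$.}
We construct a measure $\bar\mu$ of mass at most $2$ such that
\begin{equation}\label{eq:dominate}
\bar\mu\le2^{16}\mu\qquad\text{and}\qquad\int\ln Y\,d\bar\mu\ge2^{-10}r.
\end{equation}

Suppose first that $p\{u:s_u(x)>t\}\le1/5$. Lemma~\ref{lem:descent} gives an admissible pair
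$(\rho,p')$ for the recursive call. Let $\bar\mu$ be its measure. Since $p'\le4p$, we have
$\bar\mu\le4^4\cdot8\,\mu$. The second part of~\eqref{eq:dominate} is the induction hypothesis,
which applies because $e>t$.

Suppose now that $p\{u:s_u(x)>t\}>1/5$. Let $P^+$ be the set of $u$ with
$p\{v:s_v(x)>s_u(x)\}\le1/5$. Every $u\in P^+$ has $s_u(x)>t$. Also $p(P^+)>1/5$: this is clear if
$P^+=U$, and otherwise it follows by considering a highest-scoring element outside $P^+$. So the set
of \emph{pivots} $P=\{u\in P^+:s_u(x)<e\}$ has
\[
p(P)>1/5-3/16=1/80.
\]
For $u\in P$, the rule $(j+1,u)$ has threshold $s_u(x)\in(t,e)$ in the recursive call.
Lemma~\ref{lem:descent} extends this rule to an admissible pair. Its measure $\mu_u$ satisfies
$\int\ln Y\,d\mu_u\ge2^{-10}r$ by the induction hypothesis. Let
$\bar\mu=\sum_{u\in P}p(u)\mu_u/p(P)$. Then
\[
\bar\mu\le4^4p^{\otimes4}\otimes\Big(80\,p^{[j+1]}+8\sum_{l=j+2}^D2^{-(l-j)}p^{[l]}\Big)
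\le4^4\cdot160\,\mu,
\]
which proves~\eqref{eq:dominate}.

The integrand of $\Gamma_2$ is nonnegative and is at least $\ln Y-10$. By~\eqref{eq:dominate},
$\Gamma_2\ge2^{-16}(2^{14}-20)>1/5$. Together with $\Gamma_1\ge-1/8$, this gives
$\Gamma\ge3\cdot2^{-10}$.

\medskip
By (M), at least half of the rounds have $e>t$. The sum of $\Gamma$ over all rounds is therefore at
least $(r'/2)(3-1)2^{-10}=2^{-10}r'$.
\end{proof}

The pair $(*,p_0)$ is admissible for the call of depth $0$. Every final weight of that call is
$O(1)$, because the total weight does not increase. The mean of $\ln i$ under $p_0$ is bounded by an
absolute constant, and so is $\sum_ll\,2^{-l}$. Hence
\[
\int\ln(W_{\rm out}/W_0)\,d\mu\le O(1)+\int\ln(1/W_0)\,d\mu=O(L),
\]
with a constant that does not depend on $k$ or $C_0$. For large enough $C_0$ this is less than
$2^{-10}r_0$. By Lemma~\ref{lem:gain}, the returned point is then within $\Delta$ of $z$. By
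Lemma~\ref{lem:step}, the algorithm outputs an $\eps$-fixed point.

\subsection{Query complexity and time complexity}

There are $r_0r^j$ rounds at depth $j<D$, and $f_i$ is queried only at depths $j<D_i$. Since
$(5/4)^{D_i}\le5i^2$ and $r<(5/4)^{75}$, the number of queries to $f_i$ is at most
\[
r_0r^{D_i}\le r_0(5i^2)^{75}=O\big(i^{150}\log(1/\eps)\big).
\]
In particular, the total number of rounds is $T=O(k^{150}L)$.

It remains to carry out each round in polynomial time. We use three standard results.
\begin{itemize}
\item In fixed dimension, the faces of an arrangement of rational hyperplanes can be listed in
polynomial time~\cite{EOS86}.
\item In fixed dimension, the integer points of a rational polytope can be counted in polynomial
time~\cite{Bar94}.
\item A convex function on $\mathbb R^k$, given by an evaluation oracle and a Lipschitz bound, can
be minimized over a box to additive error $\delta$ in time polynomial in $k$, $\log(1/\delta)$ and
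the bit lengths of the data~\cite[Section~4.3]{GLS88}.
\end{itemize}

\head{Storing the weights.}
The \emph{type} of an expert records everything about it except the numbers $a$ in its guesses.
There are $O(k^5D)$ types. Within a type, an expert is a lattice point in dimension at most $5$, and
$W_0$ is constant.

In each round, $\phi_E(x)$ and $\phi_E(x^+)$ are maxima of at most six affine functions of this
lattice point. The value $\pi_E\in\{-1,0,1\}$ is determined by the signs of the pairwise differences
of these functions. So within each type, every weight function that arises is constant on the faces
of an arrangement of $O(T)$ hyperplanes. We store one value per face. The values have a common
denominator $Z$ of polynomial bit length, since this holds for $W_0$ and each round adds $O(1)$
bits.

To evaluate $\Phi$ at an integer point $x$, refine the arrangement so that $\phi_E(x)$ is affine on
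each face. Summing a nonnegative integer-valued affine function over the lattice points of a face is
a lattice point count in dimension at most $6$. So the evaluation takes polynomial time.

\head{Minimizing $\Phi$.}
The formula for $\Phi$ defines a convex function on $\mathbb R^k$, whose Lipschitz constant is at
most the total weight. We use a rounding argument of the kind familiar from systems with two
variables per inequality~\cite{HMNT93}.

For $\theta\in(0,1)$, let $[\xi]_\theta$ be the nearest even integer to $\xi$ if that integer is at
distance less than $\theta$, and the nearest odd integer otherwise. This rounding is nondecreasing
and odd, it fixes the integers, and it commutes with adding an even integer. Its mean over a uniform
$\theta$ is $\xi$. The numbers $a$ are even and the thresholds are integers, so rounding each
coordinate gives $\phi_E([x]_\theta)=[\phi_E(x)]_\theta$. Therefore
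\[
\Phi(x)=\int_0^1\Phi([x]_\theta)\,d\theta,
\]
and $[x]_\theta$ takes at most $k+1$ values. Thus $\Phi$ can be evaluated in polynomial time at
every rational point.

Now minimize $\Phi$ to error $1/(2Z)$ over the points of $[0,n]^k$ with the prescribed frozen
values, and take the best rounding of the result. This is a feasible grid point whose value is
within $1/(2Z)$ of the minimum. On the grid, $\Phi$ takes values in $Z^{-1}\mathbb Z$, so the point
is an exact minimizer. This completes the proof of Theorem~\ref{thm:poly}. \qed

\end{document}
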